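\documentclass[twoside,12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\step}[1]{\par\medskip\noindent{\bf #1.}\quad}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\dt}{\partial_t}
\newcommand{\eps}{\varepsilon}
\newcommand{\umin}{u_{min}}
\newcommand{\umax}{u_{max}}
\newcommand{\iO}{\int_\Omega}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\supp}{supp}
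\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\dive}{div}

\begin{document}

\title{Finite duration and chattering of optimal treatments\\
for a fractional tumor growth model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We study the optimal controls of a viscous Cahn--Hilliard type tumor growth system that involves fractional powers of three unrelated selfadjoint operators. The control is box constrained and acts in the whole domain, but only in the nutrient equation. The cost is the squared $L^2$ distance of the tumor fraction from a reference evolution, without control cost or nutrient tracking, and the control generating the reference lies strictly inside the constraints. The proliferation function is positive, and the operators satisfy coercivity, sign and regularity conditions; for powers of elliptic operators, the orders must exceed $3/2$. For regular and separated initial data of any size, we prove the following alternative. Either no admissible control brings the tumor near the reference, or, for all long horizons, every optimal state coincides exactly with the reference after a time that does not depend on the horizon. We then describe how such a treatment ends. The deviation from the reference control has infinite variation in time unless it tends to zero in~$L^1$. If the three operators are of second order, and the constraints and the reference control are Lipschitz continuous, then a nontrivial optimal treatment that ends before the horizon is never of bounded variation in space-time. Moreover, at a generic point it switches infinitely often, unless the local end time is constant near that point.

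\vskip3mm
\noindent{\bf Key words:} Fractional operators, Cahn--Hilliard systems, tumor growth, optimal control, finite-time turnpike, Fuller phenomenon.

\vskip3mm
\noindent{\bf AMS (MOS) Subject Classification:} 49K20, 49N60, 35K55, 35R11, 35Q92.
\end{abstract}

\section{Introduction}

In \cite{CGS}, Colli, Gilardi and Sprekels developed the optimal control theory of the system
\begin{align}
&\dt\phi+A^{2\rho}\mu=P(\phi)(S-\mu),\label{s1}\\
&\dt\phi+B^{2\sigma}\phi+f(\phi)=\mu,\label{s2}\\
&\dt S+C^{2\tau}S=-P(\phi)(S-\mu)+u,\label{s3}\\
&\phi(0)=\phi_0,\quad S(0)=S_0,\label{s4}
\end{align}
posed in $Q:=\Omega\times(0,T)$, with $\Omega\subset\mathbb R^3$. Here, $A$, $B$, $C$ are monotone selfadjoint operators in $L^2(\Omega)$ that need not be related to each other, and $\rho,\sigma,\tau$ are positive. The system is a fractional version (see also \cite{CGSwp}) of the diffuse interface model of \cite{HZO}. The unknowns are the tumor fraction $\phi$, the chemical potential $\mu$ and the nutrient $S$. The control $u$ stands for a drug or a nutrient supply, $P$ is a proliferation function, and $f$ is the derivative of a potential $F$, typically
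\begin{equation}\label{pots}
F_{reg}(y)=\tfrac14(y^2-1)^2\quad\hbox{or}\quad
F_{log}(y)=(1+y)\ln(1+y)+(1-y)\ln(1-y)-c_1y^2 .
\end{equation}

The results of \cite{CGS} are the existence of optimal controls and first-order necessary conditions, for tracking costs under the constraints $\umin\le u\le\umax$. They do not tell whether an optimal treatment achieves its aim, how long it lasts, or what it looks like. The duration is singled out in \cite{CGS} as a desirable objective that is left aside because of its difficulty. For models with the Laplacian, it was handled in \cite{GLR,CRW} by adding a time variable to the optimization; see \cite{CGRS} for a fixed horizon. A prescribed tumor state is reached in finite time in \cite{CGMR}, by means of a sliding mode feedback inserted in the equation for~$\phi$.

In this paper, we address these three questions for the cost
\begin{equation}\label{cost}
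\cJ_T(u):=\frac12\int_Q|\phi-\phi_*|^2+\frac\kappa2\iO|\phi(T)-\phi_*(T)|^2,\qquad\kappa\ge0 .
\end{equation}
This is the functional of \cite{CGS} with the weights of the nutrient and of the control set to zero, so that the dose is limited by the constraints alone. The target $\phi_*$ belongs to a solution of the system whose control $u_*$ lies strictly between $\umin$ and $\umax$. One may think of a healthy state and of the dose that maintains it. We suppose that $P$ is positive and that the operators satisfy the conditions of Section~\ref{STATE}. For powers of second-order elliptic operators, these allow $\rho,\tau>3/8$ and $3/8<\sigma\le1/2$.

Our main result, Theorem~\ref{Main}, states that {\em the optimal treatment ends by itself}. If some admissible control brings the tumor sufficiently near the target, then there is a time $T_0$ such that, for every $T\ge T_0$, every optimal state is {\em equal} to the reference from time $T_0-1$ on. Thus, an exact cure in finite time is obtained although neither the duration nor a final constraint appears in the problem. The initial data need not be close to the target, and no controllability is assumed. In fact, local exact controllability to trajectories is a by-product of the proof.

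For quadratic costs with a control penalty, the turnpike theory gives an exponential approach to the target \cite{TZZ,Pig,EGPZ}. Exact arrival was obtained in \cite{GSZ} by using nondifferentiable tracking terms, under exact controllability assumptions in the infinite-dimensional case. Here, the cost is smooth, and the arrival is caused by the constraints, which produce the $L^1$ norm of an adjoint variable in the duality identity. We exploit this term by an energy method of the type used for dead cores \cite{Ber,ADS}. The point is that any small gain in the interpolation inequalities suffices. Therefore, the three operators need not commute, and they may carry different boundary conditions.

We then ask how the treatment ends. The control reaches the tumor through the nutrient, that is, after two integrations in time. This is the structure of Fuller's problem \cite{Ful}, whose solution switches infinitely often. We refer to \cite{MP,ZB,CGPT} for the finite-dimensional theory and to \cite{LS} for its role in ODE models of cancer therapy. In infinite dimensions, chattering was found in \cite{BZM} for a linear system with a scalar control, and in \cite{Chr} for a parabolic boundary control problem with a specially constructed target. We are not aware of earlier results on exact arrival or chattering of optimal controls for tumor models of Cahn--Hilliard type.

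Theorem~\ref{Taper} shows that $u-u_*$ has infinite variation in time at the end of the treatment, unless it tends to zero in $L^1(\Omega)$. Proposition~\ref{Example} gives a family of examples, for all of the above exponents, in which the optimal control switches infinitely often. For second-order operators, and Lipschitz continuous $\umin,\umax,u_*$, Theorem~\ref{Chatter} goes further: {\em no} nontrivial optimal treatment that ends before the horizon is of bounded variation in space-time. It also gives a pointwise statement on the switchings. We do not know whether Theorem~\ref{Chatter} has an analogue for nonlocal operators.

The paper is organized as follows. Section~\ref{STATE} contains the assumptions and estimates for the state that are uniform in time. The finite duration is proved in Section~\ref{CONTROL}, and the end of the treatment is studied in Section~\ref{END}. The last section deals with operators of second order.

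\section{The state system}\label{STATE}

Let $\Omega\subset\mathbb R^3$ be a bounded, connected and smooth open set. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and the inner product of $H:=L^2(\Omega)$, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. The operators $A$, $B$, $C$ are monotone and selfadjoint in $H$, with compact resolvents, and we put
\[
\cA:=A^{2\rho},\quad\cB:=B^{2\sigma},\quad\cC:=C^{2\tau}.
\]
Domains carry their graph norms. We assume throughout that
\begin{align}
&\hbox{the first eigenvalue of $A$ is positive;}\label{h1}\\
&(\cB y,\psi(y))\ge0\ \hbox{ for $y\in D(\cB)$ and $\psi$ nondecreasing and Lipschitz, with $\psi(0)=0$;}\label{h2}\\
&H^m_0(\Omega)\subset D(\cL)\subset H^s(\Omega)\ \hbox{ for $\cL=\cA,\cB,\cC$,}\label{h3}
\end{align}
where the embeddings are continuous, $m\ge3$ is an integer, and $s\in(3/2,2]$. For the nonlinearities, we assume that, with $-\infty\le a<0<b\le+\infty$ and a constant $C_0\ge0$,
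\begin{align}
&F\in C^3(a,b),\quad f=F',\quad f'\ge-C_0,\quad f(y)/y\to+\infty\ \hbox{ as $y\to a$ and as $y\to b$;}\label{h4}\\
&\hbox{$P:\mathbb R\to[0,\infty)$ is bounded and Lipschitz, and it is positive and $C^2$ in $(a,b)$;}\label{h5}\\
&\hbox{either $\inf\nolimits_{(a,b)}P>0$ or the first eigenvalue of $C$ is positive.}\label{h6}
\end{align}

\begin{remark}\label{Rem}
By \eqref{h3} and interpolation, $D(\cL^\theta)\subset H^{s\theta}(\Omega)$ for $0\le\theta\le1$. In particular, $D(\cL^{1/2})\subset L^4(\Omega)$, and the elements of $D(\cL)$ are H\"older continuous. Hence, all of the structural hypotheses of \cite{CGS} hold. By duality, $\cL$ maps $H$ continuously into $H^{-m}(\Omega)$.

Both potentials in \eqref{pots} satisfy \eqref{h4}. Conditions \eqref{h2}--\eqref{h3} hold if $A,B,C$ are any three operators of the form
\begin{equation}\label{ell}
y\mapsto-\dive(M(x)\nabla y)+m_0(x)\,y
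\end{equation}
with smooth coefficients, $M$ symmetric and uniformly positive definite, and $m_0\ge0$, provided that $\rho,\tau>3/8$ and $3/8<\sigma\le1/2$. Each operator may have its own Dirichlet, Neumann or Robin condition. Indeed, \eqref{h3} follows from elliptic regularity, and \eqref{h2} from the Markov property of the subordinated semigroup.
\end{remark}

We recall the following result from \cite[Thms.~2.4 and~2.6]{CGS}. The dependence on the initial data that we state is the one displayed by the a priori estimates in the proofs given there.

\begin{theorem}\label{Known}
Let $\phi_0\in D(\cB)$ take its values in a compact subset of $(a,b)$, and let $S_0\in D(C^\tau)$ and $u\in L^2(Q)$. Then \eqref{s1}--\eqref{s4} has a unique solution with
\begin{gather*}
\mu\in L^\infty(0,T;D(\cA)),\qquad S\in H^1(0,T;H)\cap L^2(0,T;D(\cC)),\\
\phi\in W^{1,\infty}(0,T;H)\cap H^1(0,T;D(B^\sigma))\cap L^\infty(0,T;D(\cB)),\qquad f(\phi)\in L^\infty(0,T;H).
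\end{gather*}
These norms are bounded in terms of $T$, $\|u\|_{L^2(Q)}$ and $\|\phi_0\|_{D(\cB)}+\|f(\phi_0)\|+\|S_0\|_{D(C^\tau)}$. Moreover, $\phi$ takes its values in a compact subset of $(a,b)$ that depends only on $f$, the range of $\phi_0$ and a bound for $\|\mu\|_{L^\infty(Q)}$.
\end{theorem}

Next, we fix a set $\cK$ of initial data that is bounded in $D(\cB)\times D(\cC)$, and whose first components take their values in a common compact subset of $(a,b)$. The size of $\cK$ is arbitrary. Given $\umin,\umax\in L^\infty(\Omega\times(0,\infty))$, a measurable function $u$ is called {\em admissible} if $\umin\le u\le\umax$. The {\em reference} $(\mu_*,\phi_*,S_*)$ is a solution on $(0,\infty)$, with initial data in $\cK$, whose control $u_*$ satisfies
\begin{equation}\label{gap}
\umin+\delta\le u_*\le\umax-\delta\quad\hbox{for some $\delta>0$.}
\end{equation}
Controls that are given on $(0,T)$ are extended by $u_*$.

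The symbols $c$ and $\gamma$ denote positive constants that may change from line to line. Unless otherwise stated, they depend only on the structure, $\cK$, the constraints, $\delta$ and $\kappa$. In particular, they do not depend on $T$, on the control, or on the initial data chosen in $\cK$.

\begin{lemma}\label{Uniform}
There are $\alpha\in(0,1/2)$ and a compact subset of $(a,b)$ such that, for all data in $\cK$ and all admissible controls, $\phi$ takes its values in this subset and
\begin{align*}
&\operatorname*{ess\,sup}_{t>0}\bigl(\|\mu(t)\|_{D(\cA)}+\|\mu(t)\|_{C^{0,\alpha}(\overline\Omega)}+\|\dt\phi(t)\|+\|\phi(t)\|_{D(\cB)}\bigr)\le c,\\
&\|\phi\|_{C^{0,\alpha}(\overline\Omega\times[0,\infty))}+\|S\|_{C^{0,\alpha}(\overline\Omega\times[0,\infty))}\le c .
\end{align*}
\end{lemma}

\begin{proof}
We test \eqref{s1}--\eqref{s3} by $\mu$, $\dt\phi$ and $S$, and obtain $\cF'+\cN=(u,S)$, where
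\begin{align*}
\cF&:=\tfrac12\|B^\sigma\phi\|^2+\iO\bigl(F(\phi)-\inf F\bigr)+\tfrac12\|S\|^2,\\
\cN&:=\|A^\rho\mu\|^2+\|\dt\phi\|^2+\|C^\tau S\|^2+\iO P(\phi)(S-\mu)^2 .
\end{align*}
By \eqref{h1} and \eqref{h6}, we have $\|\mu\|^2+\|S\|^2\le c\,\cN$. Moreover, \eqref{h4} gives $F(y)+y^2\le2f(y)y+c$, so that testing \eqref{s2} by $\phi$ yields $\cF\le c(1+\cN)$. Since $\cF'+\frac12\cN\le c$, we infer that $\cF\le c$ and $\int_t^{t+1}\cN\le c$ for all $t$.

Hence, every interval of length one contains a time $t_0$ at which the equations hold and $\cN(t_0)\le c$. We test \eqref{s2} at this time by $f(\phi)-f(0)+C_0\phi$. This function of $\phi$ is nondecreasing and Lipschitz on the range of $\phi(t_0)$, and \eqref{h2} gives $\|f(\phi(t_0))\|+\|\cB\phi(t_0)\|\le c$. We now apply Theorem~\ref{Known} on $(0,2)$ and on all of the intervals $(t_0,t_0+2)$. This gives the bounds for $\mu$, $\dt\phi$ and $\phi$, and then the uniform separation. The H\"older bound for $\phi$ follows by interpolation.

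Finally, $\dt S+(1+\cC)S$ is bounded in $L^\infty(0,\infty;H)$. By the variation of constants formula, $S$ is bounded and uniformly H\"older continuous in time with values in $D(\cC^\theta)$, for every $\theta<1$. It remains to choose $\theta$ with $s\theta>3/2$.
\end{proof}

From now on, given an admissible control and its state, we set
\[
\xi:=\phi-\phi_*,\quad\eta:=\mu-\mu_*,\quad\zeta:=S-S_*,\quad v:=u-u_*,\quad\Pi:=P(\phi).
\]
By Lemma~\ref{Uniform}, both $\Pi$ and $1/\Pi$ are uniformly bounded and H\"older continuous. We have
\begin{align}
&\dt\xi+\cA\eta=\Pi(\zeta-\eta)+k_1\xi,\label{d1}\\
&\dt\xi+\cB\xi+k_2\xi=\eta,\label{d2}\\
&\dt\zeta+\cC\zeta=-\Pi(\zeta-\eta)-k_1\xi+v,\label{d3}
\end{align}
with the bounded coefficients $k_1:=(S_*-\mu_*)\int_0^1P'(\phi_*+\theta\xi)\,d\theta$ and $k_2:=\int_0^1f'(\phi_*+\theta\xi)\,d\theta$. If $\xi$ vanishes on a time interval, then so do $\eta$, $\zeta$ and $v$. The next lemma is a quantitative form of this fact.

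\begin{lemma}\label{Nutrient}
For every admissible control and every interval $I\subset[0,\infty)$ with $|I|\ge1$,
\[
\sup_{\Omega\times I}\,(|\xi|+|\zeta|)\le c\,\|\xi\|_{L^2(\Omega\times I)}^\gamma .
\]
\end{lemma}

\begin{proof}
We may suppose that $|I|=1$ and $0<\eps:=\|\xi\|_{L^2(\Omega\times I)}\le1$. The H\"older bound gives $|\xi|\le c\eps^\gamma$. We use the elementary inequality
\[
\|y\|_\infty\le c\,\|y\|_{C^{0,\alpha}(\overline\Omega)}^{1-\gamma}\|y\|_{H^{-m}(\Omega)}^\gamma ,
\]
which one proves by testing $y$ with a bump function located near a maximum point of $|y|$.

Let $J\subset I$ be an interval of length $h$. Integrating \eqref{d2} over $J$, we see that the norm of $\int_J\eta$ in $H^{-m}(\Omega)$ is at most $c\eps^\gamma$. As this function is bounded in $C^{0,\alpha}(\overline\Omega)$, we have $\|\int_J\eta\|_\infty\le c\eps^\gamma$. The same argument, applied to \eqref{d1}, gives $\|\int_J\Pi(\zeta-\eta)\|_\infty\le c\eps^\gamma$. For $t\in J$, it holds uniformly in $\Omega$ that
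\[
\int_J\Pi(\zeta-\eta)=h\,\Pi(t)\zeta(t)-\Pi(t)\int_J\eta+O(h^{1+\alpha}).
\]
Thus, $\|\zeta(t)\|_\infty\le c(h^{-1}\eps^\gamma+h^\alpha)$, and we choose $h=\eps^{\gamma/2}$.
\end{proof}

\section{The control problem}\label{CONTROL}

We minimize the functional \eqref{cost} over the admissible controls. Optimal controls exist by \cite[Thm.~4.1]{CGS}, but they need not be unique. For an optimal control, we define the {\em end of the treatment} by
\[
t_e:=\min\{t\in[0,T]:\ \xi=0\ \hbox{ in }\ \Omega\times(t,T)\}.
\]
Then $(\mu,\phi,S,u)=(\mu_*,\phi_*,S_*,u_*)$ in $\Omega\times(t_e,T)$. Here is our main result.

\begin{theorem}\label{Main}
Assume \eqref{h1}--\eqref{h6} and \eqref{gap}. There is a constant $\eps_1>0$ such that, for each $(\phi_0,S_0)\in\cK$, exactly one of the following statements holds.
\begin{itemize}
\item[\rm(a)] Every admissible control satisfies $\int_t^{t+1}\|\phi-\phi_*\|^2>\eps_1$ for all $t\ge0$.
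\item[\rm(b)] There is $T_0\ge2$ such that, for every $T\ge T_0$, every optimal control satisfies $t_e\le T_0-1$.
\end{itemize}
In case {\rm(b)}, the optimal value and the set of the optimal controls, extended by $u_*$, are the same for all $T\ge T_0$. Moreover, there is $d_0>0$ such that, if
\[
d:=\|\phi_0-\phi_*(0)\|+\|S_0-S_*(0)\|\le d_0,
\]
then {\rm(b)} holds with $T_0=2$, and $t_e\le c\,d^\gamma$.
\end{theorem}

The proof starts from the optimality conditions \cite[Thms.~4.6 and~4.7]{CGS}. With the bounded coefficients $k_3:=P'(\phi)(S-\mu)$ and $k_4:=f'(\phi)$, and with the notation $z:=q+p$, the adjoint system
\begin{align}
&\cA q-p+\Pi(q-r)=0,\label{a1}\\
&-\dt z+\cB p+k_4p-k_3(q-r)=\xi,\label{a2}\\
&-\dt r+\cC r-\Pi(q-r)=0,\label{a3}\\
&z(T)=\kappa\,\xi(T),\quad r(T)=0,\label{a4}
\end{align}
has a unique solution with $q\in L^\infty(0,T;D(\cA))$, $p\in L^2(0,T;D(B^\sigma))$, $\dt z\in L^2(0,T;D(B^\sigma)^*)$ and $r\in H^1(0,T;H)\cap L^2(0,T;D(\cC))$. An optimal control satisfies
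\begin{equation}\label{bang}
u=\umin\ \hbox{ a.e.\ where $r>0$},\qquad u=\umax\ \hbox{ a.e.\ where $r<0$}.
\end{equation}
By \eqref{gap}, it follows that
\begin{equation}\label{vr}
v\,r\le-\delta\,|r|\quad\hbox{a.e.\ in $Q$.}
\end{equation}
We also note that \eqref{a1} can be written as
\begin{equation}\label{K}
q=K(t)(z+\Pi r),\quad\hbox{where }K(t):=(1+\cA+\Pi(t))^{-1}.
\end{equation}
By the resolvent identity, $K$ is uniformly H\"older continuous in time, in the operator norm of $H$.

We need the a priori estimate from the proof of \cite[Thm.~4.6]{CGS} in the following form. If $I=(t,t_1)$, $|I|\le2$ and $r(t_1)=0$, then
\begin{align}
&\|q\|_{L^\infty(I;D(A^\rho))}+\|p\|_{L^\infty(I;H)\cap L^2(I;D(B^\sigma))}+\|r\|_{H^1(I;H)\cap L^\infty(I;D(C^\tau))}\nonumber\\
&\qquad\le c\,\bigl(\|z(t_1)\|+\|\xi\|_{L^1(I;H)}\bigr).\label{adjest}
\end{align}
To see that $c$ is uniform, we recall that the Galerkin approximations used there are tested by $-\dt q$, $p$ and $-\dt r$. Let $N:=\|A^\rho q\|^2+\|p\|^2+\|C^\tau r\|^2+\iO\Pi(q-r)^2$, which also controls $\|r\|^2$. Then $N(t_1)\le\|z(t_1)\|^2$, and Lemma~\ref{Uniform} gives
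\[
-\tfrac12N'+\|B^\sigma p\|^2+\|\dt r\|^2\le c\,\|\dt\phi\|\,\|q-r\|_4^2+cN+\|\xi\|\,\|p\|\le cN+\|\xi\|\,N^{1/2}.
\]
So, \eqref{adjest} follows from Gronwall's lemma and the uniqueness of the adjoint state.

Finally, the function $\Lambda:=(\xi,z)+(\zeta,r)$ is absolutely continuous by \cite[Lem.~4.2]{CGS}. We test \eqref{d1}--\eqref{d3} by $q,p,r$ and \eqref{a1}--\eqref{a3} by $\eta,\xi,\zeta$, and subtract. The terms containing the three operators cancel, and we find that
\begin{equation}\label{dual}
\Lambda'=-\|\xi\|^2+(v,r)+\bigl((k_1-k_3)\xi,q-r\bigr)+\bigl((k_4-k_2)\xi,p\bigr).
\end{equation}

We say that an admissible control is {\em optimal on} $(t_0,T)$ if it minimizes the part of \eqref{cost} that refers to $(t_0,T]$ among the admissible controls that agree with it on $(0,t_0)$. All of the above facts then hold on $(t_0,T)$. An optimal control is optimal on every such interval.

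\begin{proposition}\label{Dead}
There is $e_0>0$ with the following property. Let $u$ be optimal on $(t_0,T)$, where $T\ge t_0+2$, and let
\[
e:=\kappa\|\xi(T)\|^2+\int_{t_0}^T\|\xi\|^2\le e_0 .
\]
Then $\xi,\eta,\zeta,v,q,p,r$ vanish in $(t_0+ce^\gamma,T)$, and $ce_0^\gamma\le1/2$.
\end{proposition}

\begin{proof}
Let $t_1\in[t_0+2,T]$, and suppose that either $t_1=T$ or $\xi(t_1)=z(t_1)=r(t_1)=0$. In both cases, $z(t_1)=\kappa\xi(t_1)$ and $r(t_1)=0$. We introduce the nonincreasing function
\[
\cE(t):=\kappa\|\xi(t_1)\|^2+\int_t^{t_1}\bigl(\|\xi\|^2+\delta\|r\|_1\bigr).
\]
By \eqref{adjest}, we have $\cE(t_1-2)\le ce^{1/2}\le1$ if $e_0$ is small. We fix $t\in[t_1-2,t_1-1]$ and put $I:=(t,t_1)$, $Q_I:=\Omega\times I$ and $E:=\cE(t)$.

\step{First estimate}
We claim that, for some fixed $\epsilon\in(0,\alpha)$,
\begin{equation}\label{Heps}
\|q\|_{H^\epsilon(Q_I)}+\|p\|_{H^\epsilon(Q_I)}+\|r\|_{H^\epsilon(Q_I)}\le cE^{1/2}.
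\end{equation}
By \eqref{adjest} and Remark~\ref{Rem}, the norms of $q,p,r$ in $L^2(I;H^{s/2}(\Omega))$ and that of $r$ in $H^1(I;H)$ are at most $cE^{1/2}$. By \eqref{a2}, the same holds for $\dt z$ in $L^2(I;H^{-m}(\Omega))$. Interpolation \cite[Ch.~1]{LiMa} then bounds $z$ in $H^\epsilon(I;H)$ for small $\epsilon$. As $K$ and $\Pi$ are H\"older continuous of order $\alpha>\epsilon$, formula \eqref{K} gives the same bound for $q$, and thus for $p=z-q$. This proves \eqref{Heps}. Since $\Pi$ is a multiplier in $H^\epsilon(Q_I)$, the function $\Pi(q-r)$ satisfies this bound as well.

\step{Second estimate}
We now improve the exponent $1/2$ by means of the inequality
\begin{equation}\label{interp}
\|y\|_{L^2(Q_I)}\le c\,\|y\|_{H^\epsilon(Q_I)}^{1-\theta}\|y\|_{H^{-m}(Q_I)}^\theta,\qquad\theta=\frac\epsilon{m+\epsilon},
\end{equation}
whose constant is uniform for $1\le|I|\le2$. As $m\ge3$, we have $\|r\|_{H^{-m}(Q_I)}\le c\|r\|_{L^1(Q_I)}\le cE$. Hence, $\|r\|_{L^2(Q_I)}\le cE^{1/2+\gamma}$. Next, \eqref{a3}, \eqref{a1} and \eqref{h3} imply that
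\[
\|\Pi(q-r)\|_{H^{-m}(Q_I)}\le c\|r\|_{L^2(Q_I)},\qquad
\|p\|_{H^{-m}(Q_I)}\le c\bigl(\|q\|_{L^2(Q_I)}+\|r\|_{L^2(Q_I)}\bigr).
\]
We apply \eqref{interp} first to $\Pi(q-r)$ and then to $p$. As $1/\Pi$ is bounded, we obtain, with a smaller $\gamma$,
\begin{equation}\label{gain}
\|q\|_{L^2(Q_I)}+\|p\|_{L^2(Q_I)}+\|r\|_{L^2(Q_I)}\le cE^{1/2+\gamma}.
\end{equation}

\step{A superlinear inequality}
Let $t\le t'\le t+h\le t_1-1$. We integrate \eqref{dual} over $(t',t_1)$. Using $\Lambda(t_1)=\kappa\|\xi(t_1)\|^2$, \eqref{vr} and \eqref{gain}, we get
\[
\cE(t+h)\le\cE(t')\le\Lambda(t')+c\int_I\|\xi\|\bigl(\|q\|+\|p\|+\|r\|\bigr)\le\Lambda(t')+cE^{1+\gamma}.
\]
On the other hand, \eqref{gain} and Lemma~\ref{Nutrient} yield
\[
\int_I|\Lambda|\le\|\xi\|_{L^2(Q_I)}\|z\|_{L^2(Q_I)}+\|\zeta\|_{L^\infty(Q_I)}\|r\|_{L^1(Q_I)}\le cE^{1+\gamma}.
\]
By averaging over $t'\in(t,t+h)$, we arrive at
\begin{equation}\label{super}
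\cE(t+h)\le c_0\,h^{-1}\,\cE(t)^{1+\gamma_0}\quad\hbox{for }t_1-2\le t<t+h\le t_1-1,
\end{equation}
with fixed constants $c_0,\gamma_0>0$.

\step{Conclusion}
We use Stampacchia's iteration. Let $E_0:=\cE(t_1-2)$, which we may assume to be positive. Starting from $t_1-2$, we take the steps $h_n:=2c_0(2^{-n}E_0)^{\gamma_0}$, $n\ge0$. Their sum is at most $ce^\gamma$, and we choose $e_0$ so that $ce_0^\gamma\le1/2$. By \eqref{super} and induction, $\cE\le2^{-n}E_0$ after $n$ steps. Hence, $\xi=r=0$ in $(t_1-2+ce^\gamma,t_1)$. The equations then show that the other five functions vanish there, too.

We apply this result with $t_1=T$, and then replace $t_1$ repeatedly by $\max\{t_1-1,t_0+2\}$. Each step provides the hypothesis of the next one, and the last one, with $t_1=t_0+2$, gives the assertion.
\end{proof}

Applied to an auxiliary problem, the proposition yields a controllability result.

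\begin{corollary}\label{Local}
There is $d_0>0$ with the following property. Let an admissible control satisfy $d:=\|\xi(t_0)\|+\|\zeta(t_0)\|\le d_0$ at some time $t_0\ge0$. Then it can be modified on $(t_0,\infty)$ into an admissible control whose state equals the reference after the time $t_0+cd^\gamma\le t_0+1/2$, and for which $\int_{t_0}^\infty\|\xi\|^2\le cd\le e_0$.
\end{corollary}

\begin{proof}
First, we continue with $u_*$ on $(t_0,t_0+2)$. Testing \eqref{d1}--\eqref{d3} by $\eta$, $\dt\xi$ and $\zeta$, and applying Gronwall's lemma, we find that on this interval
\[
\|\xi(t)\|^2\le c\bigl(\|\xi(t_0)\|^2+\|B^\sigma\xi(t_0)\|^2+\|\zeta(t_0)\|^2\bigr)\le cd,
\]
since $\|B^\sigma\xi\|^2\le\|\xi\|\,\|\cB\xi\|$. Therefore, a continuation that is optimal on $(t_0,t_0+2)$ has $e\le cd$. We take such a continuation, apply Proposition~\ref{Dead}, and extend it by $u_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Main}]
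By Lemma~\ref{Nutrient}, we can fix $\eps_1>0$ such that $\int_t^{t+1}\|\xi\|^2\le\eps_1$ implies $\|\xi(t)\|+\|\zeta(t)\|\le d_0$. Clearly, (a) and (b) exclude each other.

Suppose that (a) fails. By Corollary~\ref{Local}, some admissible control reaches the reference at a finite time $t'$ and follows it afterwards. Its cost has the same value $J_0$ for all $T\ge t'$. Let $n$ be a positive integer with $n\ge t'$ and $n\eps_1\ge2J_0$, and let $T\ge T_0:=n+2$. Any optimal control satisfies $\int_0^T\|\xi\|^2\le2J_0$. Hence, $\int_{t_0}^{t_0+1}\|\xi\|^2\le\eps_1$ for some integer $t_0\le n-1$. We compare the optimal control with its modification given by Corollary~\ref{Local}, and find that the number $e$ of Proposition~\ref{Dead} is at most $e_0$. Thus, $t_e\le t_0+1/2$, which proves (b). If $d\le d_0$, the same comparison with $t_0=0$ gives $e\le cd$ and $t_e\le cd^\gamma\le1/2$ for every $T\ge2$.

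Finally, in case (b), a control that is optimal for one horizon $T\ge T_0$ has the same cost for every horizon $T'\ge T_0$. So, the optimal values agree, and then so do the sets of optimal controls.
\end{proof}

\begin{remark}
In Proposition~\ref{Dead}, optimality enters only through \eqref{bang}. Its conclusion therefore holds for every control that satisfies the first-order conditions and has $e\le e_0$. The absence of a control cost is used in \eqref{vr}, and the absence of nutrient tracking in \eqref{gain}. We make no claim if these terms are present.
\end{remark}

\section{The end of the treatment}\label{END}

In this section, $u$ is an optimal control with
\begin{equation}\label{inner}
0<t_e<T .
\end{equation}
In case (b) of Theorem~\ref{Main}, this holds whenever $T\ge T_0$ and the initial data differ from those of the reference. By the uniqueness of the adjoint state, $q$, $p$ and $r$ vanish after $t_e$. Our first result says that $u$ cannot join $u_*$ by a jump.

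\begin{theorem}\label{Taper}
Assume \eqref{h1}--\eqref{h6}, \eqref{gap} and \eqref{inner}. If $v(t)$ has an essential limit in $L^1(\Omega)$ as $t\nearrow t_e$, then this limit is zero. Hence, at least one of the following holds:
\begin{itemize}
\item[\rm(i)] $v\notin BV(t_e-\eps,t_e;L^1(\Omega))$ for every $\eps\in(0,t_e)$;
\item[\rm(ii)] $v(t)\to0$ in $L^1(\Omega)$ as $t\nearrow t_e$, up to a null set of times.
\end{itemize}
\end{theorem}

We use a weighted inequality of the kind employed for backward uniqueness \cite{LM}. Given $0<h\le\theta<t_e$, we set $I:=(t_e-\theta,t_e)$, $w(t):=h+t_e-t$, and $[y]_k:=\|w^{-k}y\|_{L^2(I;H)}$.

\begin{lemma}\label{Weight}
Let $\cL$ be monotone and selfadjoint in $H$, for the given inner product or an equivalent one, and let $k\ge1$. If $y\in H^1(I;H)\cap L^2(I;D(\cL))$ vanishes at both endpoints of $I$, then
\[
[y]_{k+1}+[y']_k\le c\,[y'+\cL y]_k,
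\]
where $c$ depends only on $k$ and on the inner product.
\end{lemma}

\begin{proof}
For $Y:=w^{-k}y$, we have $w^{-k}y'=Y'-kY/w$ and $w^{-k}(y'+\cL y)=Y'+(\cL-k/w)Y$. An integration by parts gives $2\int_I(Y',(\cL-k/w)Y)=k\int_I\|Y/w\|^2$. Hence, $\int_I(\|Y'\|^2+k\|Y/w\|^2)\le[y'+\cL y]_k^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Taper}]
Let $V$ be the limit. Since $v$ is bounded, the convergence also holds in $H$.

\step{Rates of vanishing}
We put $G(t):=(\cA+\Pi(t))^{-1}$, $G_e:=G(t_e)$ and $\Pi_e:=\Pi(t_e)$. The operator norm of $G(t)-G_e$ is at most $c|t-t_e|^\alpha$. By \eqref{d1}, $\eta=G(\Pi\zeta+k_1\xi-\dt\xi)$, so that \eqref{d2} becomes
\begin{equation}\label{red}
(1+G_e)\dt\xi+\cB\xi=(G_e-G)\dt\xi+G(\Pi\zeta+k_1\xi)-k_2\xi .
\end{equation}
The operator $(1+G_e)^{-1}\cB$ is monotone and selfadjoint for the inner product $((1+G_e)\,\cdot\,,\cdot)$. We multiply $\zeta$ and $\xi$ by a cut-off function of time that vanishes at $t_e-\theta$ and equals $1$ after $t_e-\theta/2$. Then we apply Lemma~\ref{Weight} to \eqref{d3} with $k=1$, and to \eqref{red} with $k=2$. As $w\le2\theta$ and $[v]_1\le ch^{-1/2}$, we obtain, for $\theta\le1$,
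\begin{align*}
[\zeta]_2&\le ch^{-1/2}+c\,\theta\bigl([\zeta]_2+[\xi]_3+[\dt\xi]_2\bigr)+c_\theta,\\
[\xi]_3+[\dt\xi]_2&\le c\,\theta^\alpha\bigl([\xi]_3+[\dt\xi]_2\bigr)+c\,[\zeta]_2+c_\theta,
\end{align*}
where $c_\theta$ accounts for the cut-off and is independent of $h$. We fix $\theta$ small, and allow the constants to depend on it. Then all three quantities are at most $ch^{-1/2}$. On $I_h:=(t_e-h,t_e)$, it follows that
\[
\|\zeta\|_{L^2(I_h;H)}+\|\dt\xi\|_{L^2(I_h;H)}+\|\eta\|_{L^2(I_h;H)}\le ch^{3/2},\qquad\|\xi\|_{L^2(I_h;H)}\le ch^{5/2}.
\]
Now \eqref{adjest} gives $\|q\|+\|p\|\le ch^3$ on $I_h$. Testing \eqref{a3} by $r$, we also get $\|r\|\le ch^4$ there.

\step{Blow-up in time}
We evaluate the functions at $t_e+ht$, with $|t|<1$. We leave $v$ unscaled, and divide $\zeta$ and $\eta$ by $h$, $\xi$ by $h^2$, $q,p,z$ by $h^3$, and $r$ by $h^4$. The resulting functions are bounded in $L^2(-1,1;H)$ and vanish for $t>0$. Along a sequence $h\to0$, they have weak limits, which we mark by a hat. The rescaled $v$ converges strongly to $V$ on $(-1,0)$.

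In the rescaled equations, the terms containing $\cB$ or $\cC$ carry a factor $h$ and tend to zero in $L^2(-1,1;H^{-m}(\Omega))$. With $K_e:=K(t_e)=(1+G_e)^{-1}G_e$, the limits of \eqref{d3}, \eqref{red}, \eqref{a2}, \eqref{K} and \eqref{a3} are
\[
\dt\hat\zeta=V\mathbf 1_{\{t<0\}},\quad\dt\hat\xi=K_e\Pi_e\hat\zeta,\quad-\dt\hat z=\hat\xi,\quad\hat q=K_e\hat z,\quad-\dt\hat r=\Pi_e\hat q .
\]
Therefore, $\hat r=\frac{t^4}{24}\,\Pi_eK_e^2\Pi_eV$ for $t<0$. Passing to the limit in the inequality $vr\le0$, we obtain
\[
0\ge\int_{-1}^0(V,\hat r)=\frac1{120}\,\|K_e\Pi_eV\|^2 ,
\]
whence $V=0$. The last assertion follows, since functions of bounded variation have one-sided limits.
\end{proof}

The next result shows, within one family of models, that case (b) of Theorem~\ref{Main} can hold for all initial data, and that infinitely many switchings do occur for fractional exponents.

\begin{proposition}\label{Example}
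Let $A=1-\Delta$ and $B=C=-\Delta$, with Neumann conditions, and let $\rho,\tau>3/8$ and $3/8<\sigma\le1/2$. Let $F$ satisfy \eqref{h4}, and let $P\equiv P_0>0$. Take a constant $\phi_*\in(a,b)$, the constants $u_*=\mu_*=f(\phi_*)$ and $S_*=(1+1/P_0)\mu_*$, and any constant bounds $\umin<u_*<\umax$.
\begin{itemize}
\item[\rm(i)] If $\phi_*$ is the only solution to $f(y)=f(\phi_*)$, then case {\rm(b)} holds for all initial data in $\cK$. For $F_{log}$, this applies to every $\phi_*$ close enough to $-1$.
\item[\rm(ii)] If $(\phi_0,S_0)\ne(\phi_*,S_*)$ is a pair of constants close enough to $(\phi_*,S_*)$, and $T\ge2$, then the optimal control is unique and depends only on time. It takes each of the values $\umin$ and $\umax$ on a subinterval of every left neighborhood of $t_e$.
\end{itemize}
\end{proposition}

\begin{proof}
Notice that $k_1=k_3=0$.

(i) We take $u=u_*$ and test \eqref{d1}--\eqref{d3} by $\eta$, $\dt\xi$ and $\zeta$. This shows that the bounded function $\frac12\|B^\sigma\xi\|^2+\iO(F(\phi)-\mu_*\phi)+\frac12\|\zeta\|^2$ decreases at least at the rate $\|A^\rho\eta\|^2+\|\dt\xi\|^2$. Hence, $\eta$ and $\dt\xi$ belong to $L^2(0,\infty;H)$. Testing \eqref{d2} by $\xi$, we deduce that $\int_t^{t+1}\!\iO(f(\phi)-f(\phi_*))\xi\to0$ as $t\to\infty$. The integrand is a continuous function of $\phi$ that is positive for $\phi\ne\phi_*$, and $\phi$ stays in a compact subset of $(a,b)$. So, $\int_t^{t+1}\|\xi\|^2\to0$, and (a) fails.

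(ii) By Theorem~\ref{Main}, we may take $T=2$. Let $u$ minimize $\cJ_2$ among the admissible controls that depend only on time. By uniqueness, its state and adjoint state depend only on time, and the first-order condition again gives \eqref{bang}. Comparing with $u_*$ and using \eqref{adjest}, we see that $\sup|p|\le cd^{1/2}$.

Let $\tilde u$ be any admissible control, with tumor fraction $\tilde\phi$. We repeat the computation leading to \eqref{dual} for the difference of the two states, and obtain
\begin{align*}
\cJ_2(\tilde u)-\cJ_2(u)&\ge\frac12\int_Q|\tilde\phi-\phi|^2+\int_Qr(\tilde u-u)-\int_Qp\,\bigl(f(\tilde\phi)-f(\phi)-f'(\phi)(\tilde\phi-\phi)\bigr)\\
&\ge\bigl(\tfrac12-cd^{1/2}\bigr)\int_Q|\tilde\phi-\phi|^2 .
\end{align*}
Thus, for small $d$, $u$ is the unique optimal control, and \eqref{inner} holds.

The rest is the classical junction argument \cite{MP}. With $\beta:=P_0/(2+P_0)$, the optimality system reduces to linear ordinary differential equations of the form
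\[
\zeta'=v+L(\zeta,\xi),\quad\xi'=\beta\zeta+L(\xi),\quad-z'=\xi+L(z,r),\quad-r'=\beta z+L(r),
\]
where $L$ stands for linear expressions with bounded coefficients. Successive differentiation shows that $v=0$ a.e.\ where $r=0$. Moreover, expanding the fundamental matrix, we find that
\[
r(t)=\int_t^{t_e}\Gamma(t,t')\,v(t')\,dt',\qquad\Gamma(t,t')=\tfrac16\beta^2(t'-t)^3+O\bigl((t'-t)^4\bigr).
\]
If $r\ge0$ near $t_e$, then $v\le0$ there, and this formula gives $r\le0$. So, $r$, $v$ and $\xi$ vanish near $t_e$, in contradiction to the definition of $t_e$. The case $r\le0$ is symmetric. Hence, $r$ takes both signs in every left neighborhood of $t_e$.
\end{proof}

\section{Operators of second order}\label{SECOND}

We now assume, in addition, that
\begin{align}
&\hbox{$\cA$, $\cB$, $\cC$ are operators of the form \eqref{ell}, with domains in $H^2(\Omega)$;}\label{h7}\\
&\hbox{$\umin$, $\umax$ and $u_*$ are Lipschitz continuous in $\overline Q$.}\label{h8}
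\end{align}
The three operators may still be different. The right-hand side of $-\dt r+\cC r=\Pi(q-r)$ belongs to $L^\infty(0,T;H)$, so that $r$ is continuous in $\overline Q$. We define the {\em local end time} by
\[
\vartheta(x):=\sup\{t:\ (x,t)\in\supp r\},\quad x\in\Omega,
\]
with $\sup\emptyset:=0$. By part (i) below, $\supp r$ is also the essential support of $u-u_*$.

\begin{theorem}\label{Chatter}
Assume \eqref{h1}--\eqref{h6}, \eqref{gap} and \eqref{h7}--\eqref{h8}. Let $u$ be an optimal control with $0<t_e<T$. Then the following holds.
\begin{itemize}
\item[\rm(i)] Almost everywhere, $u$ equals $\umin$, $u_*$ or $\umax$, according to whether $r>0$, $r=0$ or $r<0$.
\item[\rm(ii)] $u\notin BV(\Omega\times(t_e-\eps,t_e))$ for every $\eps\in(0,t_e)$.
\item[\rm(iii)] For every $x$ outside a meager subset of $\Omega$, either $\vartheta$ is constant near $x$, or $\vartheta(x)>0$ and $r(x,\cdot)$ takes both signs in every left neighborhood of $\vartheta(x)$. In the latter case, the control at $x$ alternates infinitely often between $\umin$ and $\umax$.
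\end{itemize}
\end{theorem}

The proof rests on writing the optimality system as a chain. With
\[
(y_0,y_1,\dots,y_6):=(v,\zeta,\eta,\xi,z,q,r),
\]
equations \eqref{d1}--\eqref{d3} and \eqref{a1}--\eqref{a3} read
\begin{equation}\label{chain}
\begin{aligned}
(\dt+\cC)y_1&=y_0-\Pi(y_1-y_2)-k_1y_3,\\
\cA y_2&=\Pi y_1-\Pi y_2+k_1y_3-\dt y_3,\\
(\dt+\cB)y_3&=y_2-k_2y_3,\\
(-\dt+\cB)y_4&=y_3+\cB y_5-k_4(y_4-y_5)+k_3(y_5-y_6),\\
\cA y_5&=y_4-y_5-\Pi(y_5-y_6),\\
(-\dt+\cC)y_6&=\Pi y_5-\Pi y_6 .
\end{aligned}
\end{equation}
We denote the operators on the left by $\cL_1,\dots,\cL_6$. The functions $y_1,\dots,y_6$ have two space derivatives in $L^2_{loc}(Q)$, and $y_1,y_3,y_4,y_6$ also have a time derivative in this space. For $y_4$, this follows from interior parabolic regularity. We refer to \cite{Lie} for the standard parabolic estimates and maximum principles used below.

Weak derivatives vanish a.e.\ on the zero set of a function. Reading \eqref{chain} from the last line to the first, we therefore see that
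\begin{equation}\label{zero}
y_0=y_1=\dots=y_6=0\quad\hbox{a.e.\ on }\{r=0\}.
\end{equation}
Together with \eqref{bang}, this proves (i).

For the other two parts, we show that a region where $r$ vanishes cannot border in space on a region where $r$ has one sign. Let $B_R$ be the ball of radius $R$ about the origin, and let $Q_R:=B_R\times(-R^2,R^2)$. Given $(x_0,t_0)\in Q$ and a small $\ell>0$, we put
\[
y_k^\ell(x,t):=\ell^{-2k}\,y_k(x_0+\ell x,\,t_0+\ell^2t),\qquad k=0,\dots,6 .
\]
In the rest of this section, constants may depend on the control and on $(x_0,t_0)$, but not on $\ell$.

\begin{lemma}\label{Wall}
Suppose that there is a unit vector $\nu$ such that, as $\ell\to0$,
\begin{align}
&\operatorname*{ess\,sup}_{|t|<1}\ \bigl|\{x\in B_1:\ x\cdot\nu<0,\ y_6^\ell(x,t)\ne0\}\bigr|\to0,\label{half}\\
&\bigl|\{y_6^\ell<0\}\cap Q_1\bigr|\to0\quad\hbox{or}\quad\bigl|\{y_6^\ell>0\}\cap Q_1\bigr|\to0 .\label{onesign}
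\end{align}
Then, along some sequence $\ell\to0$, the functions $y_0^\ell,\dots,y_6^\ell$ converge weakly in $L^2(Q_1)$ to limits that vanish in a neighborhood of the origin.
\end{lemma}

\begin{proof}
Let $\|y\|_{W_k(Q_R)}$ be the sum of the $L^2(Q_R)$ norms of $y$, $\nabla y$ and $\nabla^2y$, to which we add that of $\dt y$ if $k=1,3,4,6$. We set $a_k(\ell):=\|y_k^\ell\|_{W_k(Q_1)}$ for $k\ge1$, and $a_0(\ell):=\|y_0^\ell\|_{L^2(Q_1)}\le c$. Rescaling \eqref{chain}, we obtain
\begin{equation}\label{scaled}
\cL_k^\ell y_k^\ell=\pi_k^\ell\,y_{k-1}^\ell+R_k^\ell,\qquad\|R_k^\ell\|_{L^2(Q_1)}\le c\,\ell^2\sum_{j=1}^6a_j(\ell).
\end{equation}
Here, $\pi_k^\ell$ is the rescaled $\Pi$ for $k=2,6$, and equals $1$ otherwise. So, it converges uniformly to a positive constant $\pi_k$. The coefficients of $\cL_k^\ell$ converge smoothly to those of an operator $\cL_k^0$, which is obtained by freezing the matrix $M$ at $x_0$ and dropping $m_0$.

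\step{A contraction estimate}
We claim that, for every $\eps>0$, there is $c_\eps$ such that, for all small $\ell$,
\begin{equation}\label{contr}
\|y_k^\ell\|_{W_k(Q_{1/2})}\le\eps\,\|y_k^\ell\|_{L^2(Q_1)}+c_\eps\,\|\cL_k^\ell y_k^\ell\|_{L^2(Q_1)} .
\end{equation}
Consider first the parabolic cases. By interior regularity, it suffices to bound the $L^2(Q_{3/4})$ norm in this way. If this were impossible, we would find $\ell_n\to0$ and multiples $Y^n$ of $y_k^{\ell_n}$ with
\[
\|Y^n\|_{L^2(Q_{3/4})}=1,\quad\|Y^n\|_{L^2(Q_1)}\le1/\eps,\quad\|\cL_k^{\ell_n}Y^n\|_{L^2(Q_1)}\to0 .
\]
By interior regularity again, a subsequence converges weakly in $L^2(Q_1)$ and strongly in $L^2(Q_{3/4})$ to some $Y\ne0$ with $\cL_k^0Y=0$. By \eqref{zero} and \eqref{half}, $Y$ vanishes for $x\cdot\nu<0$. This is absurd, since $Y$ is analytic in $x$.

In the elliptic cases $k=2,5$, the same argument applies in $B_1$ to the time slices. It gives constants that are uniform for a.a.\ $t$, because \eqref{half} is uniform in $t$. We then square and integrate in time.

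\step{Boundedness}
By scaling, $a_k(\ell/2)\le c\,\|y_k^\ell\|_{W_k(Q_{1/2})}$. With $\eps$ small, \eqref{scaled} and \eqref{contr} give
\[
a_k(\ell/2)\le\tfrac14a_k(\ell)+c\,a_{k-1}(\ell)+c\,\ell^2\sum_{j=1}^6a_j(\ell).
\]
We choose $\theta>0$ with $c\theta\le1/4$ and put $\bar a:=\sum_{k=1}^6\theta^ka_k$. Then $\bar a(\ell/2)\le\frac34\bar a(\ell)+c$ for small $\ell$, so that $\bar a$ is bounded along a dyadic sequence. For a subsequence, $y_k^\ell\to Y_k$ weakly in $L^2(Q_1)$, where
\begin{equation}\label{limit}
\cL_k^0Y_k=\pi_kY_{k-1}\quad(1\le k\le6),\qquad Y_k=0\ \hbox{ for }x\cdot\nu<0\quad(0\le k\le6).
\end{equation}
Suppose that the first condition in \eqref{onesign} holds, the other case being symmetric. Then $Y_6\ge0$ and, by (i), $Y_0\le0$.

\step{The sign argument}
The operator $\cM:=\cL_1^0\cdots\cL_6^0$ has constant coefficients and order $12$, and $\cM Y_6$ is a positive multiple of $Y_0$. Its terms of order $12$ contain only space derivatives. They form the product of the six operators $-\dive(M(x_0)\nabla\,\cdot\,)$, and here the {\em even} number of factors is decisive.

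We use a lens-shaped region, as in Holmgren's theorem. Let $g:=\eps-x\cdot\nu-|x|^2-t^2$ and $\psi:=(g^+)^{14}$. On the lens $\{g>0,\ x\cdot\nu\ge0\}$, we have $|x|^2+t^2<\eps$ and $g\le\eps$. There, the formal adjoint of $\cM$ satisfies
\[
\cM^*\psi=g^2\Bigl(\frac{14!}{2}\prod_{k=1}^6\bigl(M_k(x_0)\nabla g\cdot\nabla g\bigr)+O(g)\Bigr),
\]
where $M_k$ is the matrix of $\cL_k$. Since $\nabla g=-\nu-2x$, this expression is positive on the lens if $\eps$ is small. By \eqref{limit}, we may cut off $\psi$ in $\{x\cdot\nu<0\}$ and use it as a test function. We obtain that $\int Y_6\,\cM^*\psi$ is a positive multiple of $\int Y_0\psi\le0$. As $Y_6\ge0$, it must vanish on the lens, and thus near the origin. By \eqref{limit}, so do $Y_5,\dots,Y_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Chatter}\,{\rm(ii)}]
Suppose that $u\in BV(\Omega\times I)$, where $I:=(t_e-\eps,t_e)$. By (i) and \eqref{gap}, the function $\chi:=\sign r$ is the truncation of $-v/\delta$ at the levels $\pm1$. So, $\chi$ belongs to $BV(\Omega\times I)$ by \eqref{h8}. Let $\lambda$ be the finite measure $|D_t\chi|$. We use standard facts on slices and jump sets from \cite[Ch.~3]{AFP}. Almost every $t_0\in I$ has the following properties:
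\begin{itemize}
\item $\chi(\cdot,t_0)\in BV(\Omega)$;
\item $\lambda(\Omega\times(t_0-h,t_0+h))\le c\,h$ for all $h>0$, with $c$ depending on $t_0$;
\item $\int_{\mathsf B}|\chi(t)-\chi(t_0)|\le\lambda(\mathsf B\times(t_0-h,t_0+h))$ for all balls $\mathsf B\subset\Omega$, all small $h$, and a.a.\ $t$ with $|t-t_0|<h$.
\end{itemize}
We fix such a $t_0$, and claim that $Z:=\{x:r(x,t_0)=0\}$ is either null or of full measure in $\Omega$.

Suppose not. As $\Omega$ is connected, the reduced boundary of $Z$ in $\Omega$ has positive Hausdorff measure $\mathcal H^2$. By the Federer--Vol'pert theorem, $\mathcal H^2$-almost all of its points are approximate jump points of $\chi(\cdot,t_0)$. The jump is necessarily between $0$ and one of the values $\pm1$.

For $\ell=2^{-n}$, let $\Sigma_n$ be the set of the points $x$ with $\lambda((x,t_0)+Q_\ell)>\ell^{7/2}$. A $2\ell$-separated subset of $\Sigma_n$ gives disjoint cylinders, and thus has at most $c\,\ell^{-3/2}$ elements. So, $\Sigma_n$ is covered by $c\,\ell^{-3/2}$ balls of radius $2\ell$. Since $\sum_n2^{-n/2}<\infty$, the points lying in infinitely many $\Sigma_n$ form an $\mathcal H^2$-null set.

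Hence, we can choose a jump point $x_0$ as above at which $\ell^{-3}\lambda((x_0,t_0)+Q_\ell)\to0$ as $\ell\to0$. Then, for some unit vector $\nu$,
\[
\chi(x_0+\ell x,\,t_0+\ell^2t)\to\pm\mathbf 1_{\{x\cdot\nu>0\}}\quad\hbox{in }L^\infty(-1,1;L^1(B_1)).
\]
Thus, \eqref{half} and \eqref{onesign} hold, while $y_0^\ell$ converges to a nonzero constant on $\{x\cdot\nu>0\}$. This contradicts Lemma~\ref{Wall} and proves the claim.

By the claim, for a.a.\ $t\in I$ we have either $r(t)=0$ or $\|v(t)\|_1\ge\delta|\Omega|$. On the other hand, $v\in BV(I;L^1(\Omega))$, and Theorem~\ref{Taper} gives $\|v(t)\|_1\to0$ as $t\nearrow t_e$. Therefore, $r$ vanishes in a left neighborhood of $t_e$. By \eqref{zero}, so does $\xi$, which contradicts the definition of $t_e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Chatter}\,{\rm(iii)}]
For rational $t'\in[0,T)$, the sets
\[
E^\pm_{t'}:=\{x\in\Omega:\ \pm r(x,\cdot)\ge0\ \hbox{ on }[t',T]\}
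\]
are closed in $\Omega$. The union of their boundaries is meager, and we take $x$ outside this union. Then every sign condition that holds on $\{x\}\times[t',T]$ also holds for all points near $x$. In particular, $\vartheta(x)$ is the supremum of the times at which $r(x,\cdot)\ne0$, and $\vartheta$ vanishes near $x$ if $\vartheta(x)=0$.

Suppose that $\vartheta(x)>0$ and that, say, $r(x,\cdot)\ge0$ in a left neighborhood of $\vartheta(x)$. Then $r\ge0$ in $U:=\mathsf B\times(t',T)$, for some ball $\mathsf B$ about $x$ and some $t'\in(0,\vartheta(x))$. It suffices to show that each time slice of the open set $D:=U\setminus\supp r$ is either empty or all of $\mathsf B$, for then $\vartheta$ is constant in $\mathsf B$.

\step{A touching point}
Assume that this fails at a time $t_2$. We choose a point $x_2$ of the slice close to its boundary in $\mathsf B$, and a number $\theta>0$ with $\{x_2\}\times[t_2-\theta,t_2+\theta]\subset D$. We increase $\varrho$ until the ellipsoid
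\[
\{|x-x_2|^2/\varrho^2+(t-t_2)^2/\theta^2<1\}\subset D
\]
touches $\supp r$ at some point $(x_0,t_0)\in U$. Then $x_0\ne x_2$ and $|t_0-t_2|<\theta$. Hence, \eqref{half} holds with $\nu=(x_0-x_2)/|x_0-x_2|$, and \eqref{onesign} is obvious. By Lemma~\ref{Wall}, a sequence $y_1^\ell$ tends weakly to zero near the origin. Since $\cL_1^\ell y_1^\ell$ is uniformly bounded, interior H\"older estimates show that
\begin{equation}\label{unif}
y_1^\ell\to0\quad\hbox{uniformly near the origin, along this sequence.}
\end{equation}

\step{Nondegeneracy}
We contradict \eqref{unif} by an argument known from obstacle problems without sign condition \cite{CPS}. The functions $\zeta$, $\eta$, $\xi$ vanish in the ellipsoid and are H\"older continuous in $x$, uniformly in time. So, they are small near $(x_0,t_0)$. Let $\cC'$ be $\cC$ without its term of order zero. By \eqref{d3}, \eqref{zero} and (i), we have near $(x_0,t_0)$
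\begin{equation}\label{sub}
(\dt+\cC')\zeta\le-\tfrac\delta2\,\mathbf 1_{\{r>0\}}\quad\hbox{a.e.}
\end{equation}
Suppose that $\zeta\le0$ in a small cylinder about $(x_0,t_0)$. The ellipsoid contains points of this cylinder that are later than $t_0$, and $\zeta$ vanishes at them. By the strong maximum principle, $\zeta=0$ near $(x_0,t_0)$. Then \eqref{sub} gives $r=0$ there, which is false.

Thus, there are points $(x_n,t_n)\to(x_0,t_0)$ at which $\zeta>0$. By \eqref{zero}, $r>0$ a.e.\ in $\{\zeta>0\}\cap U$. Therefore, for a small fixed $c_2>0$, the function
\[
\zeta-c_2\bigl(|x-x_n|^2+t_n-t\bigr)
\]
is a subsolution wherever it is positive in the cylinder $\{|x-x_n|<R,\ t_n-R^2<t<t_n\}$. It is positive at $(x_n,t_n)$, and hence at some point of the parabolic boundary. At that point, $\zeta\ge c_2R^2$. Letting $n\to\infty$, we find that the maximum of $\zeta$ on $(x_0,t_0)+\overline Q_R$ is at least $c_2R^2$, for all small $R$. This lower bound is invariant under the scaling that defines $y_1^\ell$, and it contradicts \eqref{unif}.
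\end{proof}

We conclude with a consequence for the problems with a small control cost.

\begin{corollary}
Assume \eqref{h1}--\eqref{h6}, \eqref{gap} and \eqref{h7}--\eqref{h8}. Let the initial data differ from those of the reference, let case {\rm(b)} of Theorem~\ref{Main} hold, and let $T\ge T_0$. If $u_\eps$ minimizes $\cJ_T(u)+\frac\eps2\int_Q|u|^2$ over the admissible controls, then the total variation of $u_\eps$ in $Q$ tends to infinity as $\eps\searrow0$.
\end{corollary}

\begin{proof}
Otherwise, a sequence $u_{\eps_n}$ with $\eps_n\to0$ converges in $L^1(Q)$, and thus in $L^2(Q)$, to an admissible control $u\in BV(Q)$. Since $\cJ_T$ is continuous in $L^2(Q)$ by \cite[Thm.~2.6]{CGS}, $u$ minimizes $\cJ_T$. This contradicts Theorem~\ref{Chatter}\,(ii).
\end{proof}

\end{document}
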